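# A Short Proof of the Existence Conditions for Linear Residual Generators for Fault Estimation in Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*:

A short proof is given of the conditions of Venkateswaran and Kravaris for estimating a fault in a nonlinear system with a linear residual generator. The system is smooth and affine in a scalar fault and in the disturbances, and the fault comes from a linear exo-system. The generator must have a prescribed characteristic polynomial and satisfy the invariant-manifold design conditions of a functional observer. The proof rests on one scalar recursion, Horner's rule. Each step of the recursion is a constant linear combination of the two design equations, and conversely the recursion is itself an observer. The invariance equation is never differentiated, and no powers of the observer matrix are formed. The same combination gives the disturbance decoupling conditions and covers smooth nonlinear output injection.

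*Keywords*: Fault estimation, residual generators, functional observers, parity vectors, Horner's rule

# 1. Introduction

A residual generator that reports the size of a fault, as well as its occurrence, helps to decide whether a process can be kept in operation. Such a generator is a functional observer in the sense of Luenberger (1966), the estimated functional being the fault. A linear filter is the easiest kind to implement, so it is useful to know when a nonlinear process admits one.

For linear systems, the link between diagnostic observers and parity relations is classical (Ding, 2008). For nonlinear systems, Kravaris & Venkateswaran (2021) characterized the functionals that admit a linear observer, and Venkateswaran et al. (2022) treated fault detection and isolation. Venkateswaran & Kravaris (2023, 2025) added disturbance-decoupled estimation of faults generated by a linear exo-system. The results reproved here are Propositions 1, 2 and 1′ of the 2025 paper.

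The proofs in the 2021 and 2025 papers, which are the closest earlier work, establish necessity by differentiating the invariance equation repeatedly. This produces sums in the powers of the observer matrix and the Lie derivatives of the outputs. The unknown map is eliminated from these sums by the Cayley–Hamilton theorem, and the remaining terms are regrouped. Sufficiency is a separate back-substitution in observer canonical form. Decoupling, in the 2023 and 2025 papers, is a further expansion, carried out for the canonical observer.

The present proof does away with the repeated differentiation, the elimination and the expansion. The observation is that *every* observer, canonical or not, satisfies the back-substitution recursion, and that this is seen by adding two multiples of its design equations. The same multipliers apply to the decoupling equations. The only general fact needed for necessity is $\operatorname{adj}(M)M=\det(M)I$.

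The ingredients are classical. Horner's rule is used to realize linear functional observers in the direct method (Rotella & Zambettakis, 2011; Rotella, 2019), and it is the shift-and-cut construction of a state in Rapisarda & Willems (1997). The multipliers come from the Faddeev–LeVerrier recurrence, which also underlies a textbook proof of the Cayley–Hamilton theorem. For an observable pair they give the usual transformation to observer canonical form (Kailath, 1980). The canonical observer and its invariant manifold are those of Kravaris and Venkateswaran. The contribution of this note is the shorter argument.

Section 2 will state the design conditions, and Section 3 will solve them. Section 4 will illustrate the recursion on a chemical reactor.

# 2. Disturbance-decoupled fault estimation with a linear functional observer

Consider the process

$$\dot x=F(x)+G(x)f+\sum_{i=1}^m E_i(x)w_i,\qquad y=H(x)+J(x)f+\sum_{i=1}^m K_i(x)w_i \tag{2.1}$$

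with state $x\in\mathbb R^n$, measurement $y\in\mathbb R^p$, scalar fault $f$ and scalar disturbances $w_i$. All the functions in (2.1) are smooth. The fault is produced by the exo-system

$$\dot x_o=Rx_o,\qquad f=Qx_o,\qquad x_o\in\mathbb R^{n_o}. \tag{2.2}$$

On the extended state space of pairs $(x,x_o)$, put

$$F_e=\begin{bmatrix}F(x)+G(x)Qx_o\\ Rx_o\end{bmatrix},\qquad h=H(x)+J(x)Qx_o,\qquad q=Qx_o. \tag{2.3}$$

Let $L$ be the Lie derivative along $F_e$, and let $L_{E_i}$ be the Lie derivative along $E_i$, which acts on $x$ only. Both are applied componentwise to vector functions. Note that $L^kq=QR^kx_o$.

The residual generator is a linear filter of order $s\ge1$,

$$\dot z=Az+By,\qquad \hat f=Cz+Dy, \tag{2.4}$$

with $z\in\mathbb R^s$ and $\hat f\in\mathbb R$.

*Design conditions*

As in Venkateswaran & Kravaris (2025), a differentiable map $T:\mathbb R^{n+n_o}\to\mathbb R^s$ is required to satisfy the functional observer conditions

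$$LT=AT+Bh,\qquad q=CT+Dh. \tag{2.5}$$

The disturbance decoupling conditions are

$$L_{E_i}T=BK_i,\qquad 0=DK_i,\qquad i=1,\dots,m. \tag{2.6}$$

Under (2.5) and (2.6), the error $e=z-T(x,x_o)$ obeys $\dot e=Ae$ and $\hat f-f=Ce$, whatever the disturbances. If $A$ is Hurwitz, the estimation error therefore decays exponentially.

# 3. Solution of the design conditions

Fix a real monic polynomial

$$P(\lambda)=a_0+a_1\lambda+\dots+a_s\lambda^s,\qquad a_s=1,\quad s\ge1.$$

In the notation of Venkateswaran & Kravaris (2025), $a_k=\alpha_{s-k}$ and $h=H_e$.

**Proposition 1:** *For the system (2.1)–(2.2), there exist a filter (2.4) with $\det(\lambda I-A)=P(\lambda)$ and a differentiable map $T$ satisfying (2.5) if and only if there exist constant row vectors $v_0,\dots,v_s\in\mathbb R^p$ such that*

$$\sum_{k=0}^sL^k(v_kh)+QP(R)x_o=0. \tag{3.1}$$

*Given such vectors, one may take the observable canonical realization*

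$$A=\begin{bmatrix}0&\cdots&0&-a_0\\ 1&\cdots&0&-a_1\\ \vdots&\ddots&\vdots&\vdots\\ 0&\cdots&1&-a_{s-1}\end{bmatrix},\quad B=\begin{bmatrix}a_0v_s-v_0\\ a_1v_s-v_1\\ \vdots\\ a_{s-1}v_s-v_{s-1}\end{bmatrix},\quad C=[0\ \cdots\ 0\ \ 1],\quad D=-v_s \tag{3.2}$$

*and $T=(S_1,\dots,S_s)^\top$, where*

$$S_k=\sum_{j=k}^sL^{j-k}(a_jq+v_jh). \tag{3.3}$$

**Proof**: Consider the following recursion for differentiable scalar functions $S_1,\dots,S_s$:

$$\boxed{\,S_k=LS_{k+1}+a_kq+v_kh,\qquad k=0,\dots,s,\qquad S_0=S_{s+1}=0.\,} \tag{3.4}$$

The equations $k=s,\dots,1$ have the unique solution (3.3). The equation $k=0$ then reads $\sum_{j=0}^sL^j(a_jq+v_jh)=0$, which is (3.1). So (3.1) holds exactly when (3.4) is solvable.

i) <u>Necessity</u>: Define constant rows $c_k$ by $C\operatorname{adj}(\lambda I-A)=\sum_{k=1}^sc_k\lambda^{k-1}$ and $c_0=c_{s+1}=0$. The coefficient of $\lambda^k$ in $C\operatorname{adj}(\lambda I-A)\,(\lambda I-A)=P(\lambda)C$ gives

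$$c_k=c_{k+1}A+a_kC,\qquad k=0,\dots,s.$$

Multiply the two equations (2.5) by $c_{k+1}$ and $a_k$ respectively, and add:

$$L(c_{k+1}T)+a_kq=c_kT+(c_{k+1}B+a_kD)h.$$

This is (3.4), with

$$S_k=c_kT,\qquad v_k=-(c_{k+1}B+a_kD). \tag{3.5}$$

ii) <u>Sufficiency</u>: Let $T=(S_1,\dots,S_s)^\top$ solve (3.4). The equation $k=s$ says $q=S_s-v_sh$. Inserting this in the other equations gives

$$LS_{k+1}=S_k-a_kS_s+(a_kv_s-v_k)h,\qquad k=0,\dots,s-1.$$

These are the equations (2.5) for the matrices (3.2), and $A$ is the companion matrix of $P$. □

*Remark 3.1*: Necessity does not assume that $(C,A)$ is observable. The pair in (3.2) is observable, because for $0\le j<s$ the first nonzero entry of $CA^j$ is in position $s-j$. Proposition 1 therefore holds both with and without the observability requirement of the original formulation.

*Remark 3.2*: By (3.5), the transfer function of the filter is $-\big(\sum_kv_k\lambda^k\big)/P(\lambda)$. Up to sign, the parity vectors $v_k$ are its numerator coefficients.

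The multipliers $c_{k+1}$ and $a_k$ also settle disturbance decoupling.

**Proposition 2:** *For the system (2.1)–(2.2), consider the conditions*

$$v_kK_i+\sum_{j=k+1}^sL_{E_i}L^{j-k-1}(v_jh)=0,\qquad k=0,\dots,s,\quad i=1,\dots,m, \tag{3.6}$$

*where the sum is empty for $k=s$.*

*a) If $v_0,\dots,v_s$ satisfy (3.1), then the observer (3.2)–(3.3) satisfies (2.6) if and only if (3.6) holds.*

*b) There exist a filter (2.4) with $\det(\lambda I-A)=P(\lambda)$ and a differentiable map $T$ satisfying both (2.5) and (2.6) if and only if some constant row vectors $v_0,\dots,v_s$ satisfy both (3.1) and (3.6).*

**Proof**: The functions $L^jq$ do not depend on $x$. Hence, by (3.3), condition (3.6) reads

$$L_{E_i}S_{k+1}=-v_kK_i,\qquad k=0,\dots,s. \tag{3.7}$$

a) For $k=s$ this is $DK_i=0$. When that holds, row $k+1$ of $BK_i$ equals $-v_kK_i$, so the other equations in (3.7) are the rows of $L_{E_i}T=BK_i$.

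b) Sufficiency follows from a). For necessity, take $S_k$ and $v_k$ from (3.5), so that (3.1) and (3.3) hold. Multiplying the two equations (2.6) by $c_{k+1}$ and $a_k$ and adding gives (3.7). □

*Remark 3.3*: Part a) is Proposition 2 of Venkateswaran & Kravaris (2025), whose index $\kappa$ is $k+1$. Part b) is contained in the statement of Proposition 2 of Venkateswaran & Kravaris (2023). The argument above applies directly to an arbitrary realization.

## Nonlinear output injection

Let the residual generator now be

$$\dot z=Az+\beta(y),\qquad \hat f=Cz+\delta(y), \tag{3.8}$$

with smooth $\beta:\mathbb R^p\to\mathbb R^s$ and $\delta:\mathbb R^p\to\mathbb R$. For a constant $w\in\mathbb R^m$, put

$$L_w=L+\sum_iw_iL_{E_i},\qquad h_w=h+\sum_iw_iK_i,$$

and consider the equations

$$L_wT=AT+\beta(h_w),\qquad q=CT+\delta(h_w). \tag{3.9}$$

At $w=0$ these are the functional observer conditions for (3.8). Decoupling means that they hold for every $w$ with the same $T$, which again gives $\dot e=Ae$ and $\hat f-f=Ce$. For linear $\beta$ and $\delta$, this is the same as (2.5) together with (2.6).

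**Proposition 1′:** *Consider the system (2.1)–(2.2), filters (3.8) with $\det(\lambda I-A)=P(\lambda)$, and differentiable maps $T$.*

*a) Some such filter and map satisfy (3.9) at $w=0$ if and only if there exist smooth functions $v_0,\dots,v_s:\mathbb R^p\to\mathbb R$ with*

$$\sum_{k=0}^sL^k\big(v_k(h)\big)+QP(R)x_o=0. \tag{3.10}$$

*b) Some such filter and map satisfy (3.9) for every $w$ if and only if these functions can be chosen so that, in addition, for every $w$ and $k=0,\dots,s$,*

$$v_k(h_w)-v_k(h)+\sum_{i=1}^mw_i\sum_{j=k+1}^sL_{E_i}L^{j-k-1}\big(v_j(h)\big)=0. \tag{3.11}$$

*In both cases one may take $A$ and $C$ from (3.2), $\beta_{k+1}=a_kv_s-v_k$ for $0\le k<s$, $\delta=-v_s$, and $T$ from (3.3) with $v_j(h)$ in place of $v_jh$.*

**Proof**: Multiplying the two equations (3.9) by $c_{k+1}$ and $a_k$ and adding gives

$$S_k=L_wS_{k+1}+a_kq+v_k(h_w),\qquad k=0,\dots,s,\qquad S_0=S_{s+1}=0, \tag{3.12}$$

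where $S_k=c_kT$ and $v_k=-(c_{k+1}\beta+a_k\delta)$. Conversely, inserting the equation $k=s$ of (3.12) in the others gives (3.9) for the stated filter, with $T=(S_1,\dots,S_s)^\top$. Neither construction depends on $w$.

At $w=0$, the recursion (3.12) is solvable exactly when (3.10) holds, and its solution is then (3.3) with $v_j(h)$ in place of $v_jh$. This proves a). Subtracting (3.12) at $w=0$ from (3.12) at a general $w$ leaves (3.11), which proves b). □

*Remark 3.4*: Part a) is Proposition 1′ of Venkateswaran & Kravaris (2025). Part b) supplies the decoupling conditions that are mentioned there but not written out.

# 4. Application: Fault estimation in a chemical reactor

For $s=1$, the recursion (3.4) consists of the two equations

$$S_1=q+v_1h,\qquad LS_1+a_0q+v_0h=0,$$

and the filter is $\dot z=-a_0z+(a_0v_1-v_0)y$, $\hat f=z-v_1y$. These equations quickly recover the two designs of Venkateswaran & Kravaris (2025) for a cooled stirred reactor. In deviation variables, the model is

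$$\begin{aligned}
\dot c_A&=-d\,c_A-r, &\dot\theta&=-d\,\theta+\gamma r-\eta(\theta-\theta_J),\\
\dot c_B&=-d\,c_B-r, &\dot\theta_J&=d_J(f_2-\theta_J)+\eta_J(\theta-\theta_J),
\end{aligned} \tag{4.1}$$

with $y=(c_A+f_1,\ \theta,\ \theta_J)^\top$. Here $c_A,c_B$ are concentrations, $\theta,\theta_J$ are the reactor and jacket temperatures, and $d,d_J,\gamma,\eta,\eta_J$ are positive constants. The reaction rate is $r=r_0(c_A,c_B,\theta)+w$, with $r_0$ smooth and $w$ unknown. The sensor fault $f_1$ is a ramp and the coolant fault $f_2$ is a step. Each observer treats $w$ and the other fault as disturbances.

<u>Functional Observer 1</u>: For $q=f_1$, choose $v_1=[-1,\ -1/\gamma,\ 0]$. Then $S_1=-c_A-\theta/\gamma$, and

$$\dot S_1=d\,c_A+\frac{d+\eta}{\gamma}\,\theta-\frac{\eta}{\gamma}\,\theta_J .$$

The recursion holds with $a_0=d$ and $v_0=[-d,\ -(d+\eta)/\gamma,\ \eta/\gamma]$. Neither $w$ nor $f_2$ occurs in $\dot S_1$ or in $y$, so (3.7) holds.

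<u>Functional Observer 2</u>: For $q=f_2$ and any $a_0>0$, choose $v_1=[0,\ 0,\ -a_0/d_J]$. Then $S_1=f_2-a_0\theta_J/d_J$, and

$$\dot S_1=-a_0f_2+a_0\theta_J-a_0\frac{\eta_J}{d_J}(\theta-\theta_J).$$

The recursion holds with $v_0=a_0[0,\ \eta_J/d_J,\ -1-\eta_J/d_J]$. Neither $w$ nor $f_1$ occurs in $\dot S_1$, $v_0y$ or $v_1y$, so (3.7) holds.

# 5. Conclusions

For smooth systems of the form (2.1) with faults from a linear exo-system, the design equations of a linear residual generator have been reduced to Horner's recursion. One constant linear combination passes from any observer to the recursion, and one substitution passes back. This proves the existence and decoupling conditions of Venkateswaran & Kravaris (2025) for every order and every characteristic polynomial, with linear or smooth nonlinear output injection.
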